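# The Lifetime Variation of Graph Embeddings: A Depth-Free Fourth-Power Law for Edge Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified graph unlearning updates node embeddings after each removal request, and existing analyses bound the effect of one request at a time. We ask how far the embeddings can move over a whole sequence of requests, which may delete arbitrary batches of edges until none remain.

For every Generalized PageRank scheme, we prove that $\sum_i\|Z_i-Z_{i-1}\|_F^4=O(\Lambda\|X\|_F^4)$, where $\Lambda\le 1+\ln n$ measures the drop in degrees. The bound is independent of the propagation depth, the number of requests and their sizes. Both the exponent 4 and the linear factor $\Lambda$ are optimal. For a general spectral filter used at all scales, the critical exponent is $2\pi/\vartheta$, where $\vartheta$ is the filter's angle of analyticity. Linear readouts have half this exponent. Generalized PageRank therefore lies exactly at the threshold for bounded quadratic variation of readouts, the quantity that Newton-based unlearning pays for.

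## 1 Introduction

Certified graph unlearning removes data from a linear graph neural network in two steps (Guo et al., 2020; Chien et al., 2022). It updates the embeddings and then corrects the model by a Newton step. The error of each step is charged to a privacy budget, and the model is retrained when the budget runs out.

ScaleGUN (Yi & Wei, 2025) scales this procedure to large graphs. It uses the Generalized PageRank (GPR) embeddings

$$Z=\sum_{\ell=0}^L w_\ell\,(D^{-1/2}AD^{-1/2})^\ell X,\qquad \sum_\ell|w_\ell|\le1 .$$

Its bounds on the change in $Z$ caused by one removal do not involve the depth $L$. Its running time is amortized over a sequence that removes every edge.

**Motivations.** These two features suggest a question: *can the movement of the embeddings also be amortized over the life of the graph, with no dependence on depth?*

Existing bounds do not answer it. On a bounded-degree graph, they allow every removal to move $Z$ by a constant fraction of $\|X\|_F$. This is true of the bound of Yi and Wei and of general filter stability bounds (Kenlay et al., 2021). Over $K$ requests, they give only the trivial estimate $O(K)$.

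**Contributions.** To our knowledge, the following are the first depth-free bounds that are sublinear in $K$.

- **A fourth-power law.** The fourth powers of the movements of a GPR embedding have a bounded sum (Theorem 4.1). No smaller power works (Theorem 4.2). In particular, the worst-case number of $\varepsilon$-changes is $\varepsilon^{-4}$ up to logarithmic factors.
- **The exponent of a general filter.** We determine the critical exponent of every scale family of spectral filters, under a mild condition at zero and infinity (Theorem 4.3). It is 2 for personalized PageRank, 4 for the heat kernel and 8 for the Gaussian filter.
- **An application to sequential unlearning.** At any depth, $K$ arbitrary batches together incur a charge of at most $O(\Lambda^{3/2}\ln^2 2K)$ times the basic bound for one batch (Theorem 4.5).

## 2 Preliminaries

**Notation.** Graphs are undirected, have $n$ nodes, and carry a self-loop at every node that is never removed. A *removal sequence* is a chain $G_0\supseteq G_1\supseteq\dots\supseteq G_K$ on a fixed node set. Let $A_i$ and $D_i$ be the adjacency and degree matrices of $G_i$, and put

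$$P_i=D_i^{-1/2}A_iD_i^{-1/2},\qquad \Lambda=1+\max_u\ln\frac{d_0(u)}{d_K(u)} .$$

For a function $f$ on $[-1,1]$, write $\delta_if=f(P_i)-f(P_{i-1})$. The symbol $\preceq$ denotes the semidefinite order, while $\le$ and $|\cdot|$ act entrywise on matrices and vectors. Unmarked norms are Euclidean or spectral. The constants $c,C>0$ are absolute.

**Generalized PageRank.** A *GPR filter* is $f(t)=\sum_{\ell=0}^Lw_\ell t^\ell$ with $\sum|w_\ell|\le1$, where $L=\infty$ is allowed. The SGC model has $f(t)=t^L$. A signal $x\in\mathbb R^n$ has embeddings $z_i=f(P_i)x$, and a *readout* is a scalar $y^\top z_i$.

A feature matrix $X\in\mathbb R^{n\times F}$ is a signal on $F$ disjoint copies of the graph. Our bounds for signals therefore hold for $Z_i=f(P_i)X$ in the Frobenius norm.

**Sequential unlearning.** With $n_t$ training nodes, labels $Y_j$ and noise $\mathbf b$, the loss is

$$\mathcal L(\mathbf w,Z)=\sum_{j\le n_t}l(e_j^\top Z\mathbf w,Y_j)+\tfrac{\lambda n_t}{2}\|\mathbf w\|^2+\mathbf b^\top\mathbf w .$$

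Algorithm 1 of Yi and Wei uses approximate embeddings $\hat Z_i$ and starts from the minimizer $\mathbf w_0$. At request $i$ it computes

$$\Delta_i=\nabla\mathcal L(\mathbf w_{i-1},\hat Z_{i-1})-\nabla\mathcal L(\mathbf w_{i-1},\hat Z_i),\qquad \mathbf u_i=\nabla^2\mathcal L(\mathbf w_{i-1},\hat Z_i)^{-1}\Delta_i .$$

The *charge* is $\beta_i=\gamma_2\|\hat Z_i\|\,\|\mathbf u_i\|\,\|\hat Z_i\mathbf u_i\|$, where $\gamma_2$ is a Lipschitz constant of $l''$. If the charges since the last training exceed the budget $B$, the model is retrained. Otherwise $\mathbf w_i=\mathbf w_{i-1}+\mathbf u_i$. Their test also includes an approximation term. This can only cause earlier retraining, which our analysis allows.

## 3 Near-Monotonicity of PageRank

Deleting edges decreases the combinatorial Laplacian, but it moves $P$ in no fixed semidefinite direction. We recover an approximate monotonicity for the filters

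$$p_\gamma(t)=\frac{1-|\gamma|}{1-\gamma t},\qquad q_\gamma(t)=\frac{(1-\gamma)(1+t)}{2(1-\gamma t)},\qquad -1<\gamma<1 .$$

For $\gamma>0$, $p_\gamma$ is personalized PageRank. Let $\Theta_i=I-D_iD_{i-1}^{-1}$ record the fraction of each degree lost at request $i$. All proofs are in Appendix B.

**Lemma 3.1.** *For every $x$, the vector $z=p_\gamma(P_{i-1})x$ satisfies*
$$x^\top(\delta_ip_\gamma+2\Theta_i)x\ \ge\ \tfrac12\, z^\top\Theta_iz\ \ge\ 0 .$$

Call nonnegative functions $\omega_1,\dots,\omega_K$ on $\mathbb R^n$, homogeneous of degree two, a *control* if

$$\omega_i(x)\le5\|x\|^2,\qquad \sum_i\omega_i(x)\le4\Lambda\|x\|^2 .$$

A mixture of controls with total weight at most one is again a control.

**Lemma 3.2.** *For every $\gamma$ there are controls $\omega^\gamma$ and $\tilde\omega^\gamma$, measurable in $\gamma$, such that*
$$|y^\top(\delta_ip_\gamma)x|\le\sqrt{\omega^\gamma_i(x)\,\omega^\gamma_i(y)},\qquad |y^\top(\delta_iq_\gamma)x|\le116\sqrt{\tilde\omega^\gamma_i(x)\,\tilde\omega^\gamma_i(y)} .$$
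*In particular, $\sum_i\|(\delta_ip_\gamma)x\|^2\le20\Lambda\|x\|^2$.*

Thus PageRank has bounded quadratic variation at every teleportation probability. To pass to other filters, we approximate $t^\ell$ within $\varepsilon$ by a signed mixture of the $q_\gamma$ of weight $O(1/\varepsilon)$, uniformly in $\ell$.

**Lemma 3.3.** *For every $\ell\ge1$ there is a probability density $\rho_\ell$ on $\mathbb R$ with the following property. For every real $k\ge0$ there are a constant $a$ and a function $\kappa$ with $|\kappa|\le Ce^{\pi k/2}\rho_\ell$ such that*
$$\Big|t^\ell-a-\int q_{\tanh(v/2)}(t)\,\kappa(v)\,dv\Big|\le2e^{-\pi k/2}\qquad\text{for all }t\in[-1,1].$$

*Remark.* Lemma 3.1 adapts the variational proof of Rayleigh monotonicity to changing degrees. The exponents in Lemma 3.3 are those suggested by the classical two-constants theorem, since $[-1,1]$ subtends a right angle from the unit circle. The additional work is to lose no logarithm and to make $\rho_\ell$ independent of $k$. Both are needed to reach the exponent 4 itself.

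## 4 Variation of Embeddings under Edge Removal

### 4.1 Generalized PageRank

**Theorem 4.1 (Fourth-power law).** *For every GPR filter $f$ and every removal sequence there is a control $\omega$ such that, for all $x$, $y$ and $i$,*
$$\big(y^\top(\delta_if)x\big)^2\le C\|x\|\|y\|\sqrt{\omega_i(x)\,\omega_i(y)} .\tag{1}$$
*Consequently,*
$$\sum_{i=1}^K\|z_i-z_{i-1}\|^4\le C\Lambda\|x\|^4,\qquad \sum_{i=1}^K\big(y^\top(z_i-z_{i-1})\big)^2\le C\Lambda\|x\|^2\|y\|^2 .\tag{2}$$

The theorem is deterministic, so the requests may be adaptive. It also applies to every subsequence. A stored embedding that is refreshed whenever it becomes $\varepsilon\|x\|$ out of date is therefore refreshed only $O(\Lambda/\varepsilon^4)$ times. By Cauchy–Schwarz, $\sum_i\|z_i-z_{i-1}\|^2=O(\sqrt{K\Lambda})\|x\|^2$.

The bounds (2) cover node removal as well. Such a request deletes the nodes' edges and then zeroes their isolated coordinates. These last changes have disjoint supports and total squared norm at most $\|x\|^2$.

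**Theorem 4.2 (Optimality).** *For every $K\ge2$, each of the following holds for some removal sequence, some SGC filter and some unit vectors $x,y$.*

1. *$\Lambda\le2$, and $\|z_i-z_{i-1}\|\ge cK^{-1/4}(\ln K)^{-3/2}$ for all $i$.*
2. *$\Lambda\le2$, and $|y^\top(z_i-z_{i-1})|\ge cK^{-1/2}(\ln K)^{-3/2}$ for all $i$.*
3. *$L=1$, $\Lambda\le3K$, and $|x^\top(z_i-z_{i-1})|\ge6/5$ for all $i$.*

Hence neither exponent in (2) can be lowered, and the dependence on $\Lambda$ cannot be sublinear. For small $\varepsilon$, the number of $\varepsilon$-changes can reach $c\,\varepsilon^{-4}\ln^{-6}(1/\varepsilon)$. The quadratic variation of SGC can reach $c\sqrt K/\ln^3K$ on sequences where that of PageRank is at most 40.

**Analytical challenges.** A decreasing family of commuting Laplacians moves each heat-kernel eigenvalue monotonically, which gives bounded quadratic variation. Parts 1 and 2 must therefore rotate the eigenvectors. We use a Toeplitz operator with a discontinuous symbol, whose heat flow concentrates at the boundary of a half-line. Each request moves that boundary by one site. We then show that unweighted edge removals can simulate any decreasing sequence of positive semidefinite matrices.

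### 4.2 Other spectral filters

Let $\varphi:[0,\infty)\to\mathbb R$ be continuous. Assume that, for some $\eta>0$, $\varphi(u)-\varphi(0)=O(u^\eta)$ at zero and $\varphi(u)=O(u^{-\eta})$ at infinity. Consider the embeddings $z_i=\varphi(\tau(I-P_i))x$, where the scale $\tau>0$ plays the role of depth.

Let $\vartheta$ be the supremum of the $\theta\in(0,\pi]$ for which $\varphi$ has a bounded holomorphic extension to the sector $|\arg u|<\theta$. Put $\vartheta=0$ if there is no such $\theta$.

**Theorem 4.3 (Critical exponent).** *Let $r>2$. If $r>2\pi/\vartheta$, then for all scales, removal sequences and unit vectors $x,y$,*
$$\sum_i\|z_i-z_{i-1}\|^r\le C_{\varphi,r}\Lambda,\qquad \sum_i|y^\top(z_i-z_{i-1})|^{r/2}\le C_{\varphi,r}\Lambda .$$
*If $r<2\pi/\vartheta$, both sums are unbounded, even over sequences with $\Lambda\le2$.*

| Filter | $\varphi(u)$ | Embedding exponent | Readout exponent |
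|---|---|---|---|
| Personalized PageRank | $1/(1+u)$ | 2 | 1 |
| Heat kernel | $e^{-u}$ | 4 | 2 |
| Gaussian | $e^{-u^2}$ | 8 | 4 |
| Butterworth type | $1/(1+u^m)$, $m\ge1$ | $2m$ | $m$ |
| Band-limited | nonzero, compact support | $\infty$ | $\infty$ |

*Table 1: Critical exponents, within the ranges $[2,\infty]$ for embeddings and $[1,\infty]$ for readouts.*

### 4.3 Sequential unlearning

The charge $\beta_i$ is quadratic in $\Delta_i$. Bounding $\Delta_i$ through $\|Z_i-Z_{i-1}\|_F$ would lose a factor of about $\sqrt K$, by Theorem 4.2. Theorem 4.1 supplies the two exponents that avoid this loss. The first-order part of $\Delta_i$ is a readout, whose squares are summable. The second-order part, once squared, is a fourth power.

**Assumption 4.4.**

1. The loss $l$ is convex, $|l'|\le c_1$, $l'$ is $\gamma_1$-Lipschitz and $l''$ is $\gamma_2$-Lipschitz.
2. $\|X\|_F^2\le n_t$, and the training rows of every $\hat Z_i$ have norm at most $c_2$.
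3. $\|\hat Z_i-Z_i\|_F\le\|X\|_F/\sqrt K$ for all $i$.
4. $\|\mathbf b\|\le n_t$ and $B\le n_tK^{-1/4}$.

**Theorem 4.5 (Depth-free total charge).** *Under Assumption 4.4, for every GPR filter and every removal sequence,*
$$\sum_{i=1}^K\beta_i=O\Big(\Lambda^{3/2}\ln^2(2K)\,\frac{\|X\|_F^4}{n_t}\Big).$$
*The constant depends only on $c_1,c_2,\gamma_1,\gamma_2,\lambda$ and $F$.*

Bounding each batch separately gives $O(K\|X\|_F^4/n_t)$. Under the normalization of Yi and Wei, $\|X\|_F^2\le F$, so the total charge is $\tilde O(1/n_t)$. For comparison, the unlearning term in their Theorem 4.3 is of order $n_t^{-1/2}$ for a single edge between low-degree nodes.

For row-normalized propagation and unit feature rows, Chien et al. (2022) obtain a residual of $O(KL^2/n_t)$ after $K$ single edges. At that feature scale our bound is $\tilde O(n_t)$, so it is informative only for deep filters or large batches.

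## 5 Conclusion

Along any sequence of edge removals, GPR embeddings have bounded 4-variation and their readouts have bounded quadratic variation, up to the necessary factor $\Lambda$. Both exponents are optimal, and for other filters they are determined by the angle of analyticity.

Our lower bounds for the exponents use large graphs and depths that grow with $K$. They do not determine the behavior at a fixed small depth. Theorem 4.5 concerns edge requests with a fixed training set. It bounds the charges and leaves unchanged the passage from gradient residuals to an $(\epsilon,\delta)$ certificate.

## A Other Related Works

**Stability and dynamic graphs.** Gama et al. (2020) and Kenlay et al. (2021) compare a filter on two nearby graphs. Jayaram et al. (2024) bound the work needed to maintain a PageRank vector under edge updates. Kuang and Xia (2026) and Shang et al. (2026) study sequential Newton updates when training records are deleted.

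**Monotone families of operators.** Monotone sequences of quadratic forms converge in the strong resolvent sense (Simon, 1978). Vogt and Voigt (2018) extend this to sectorial forms by holomorphy. These results are qualitative. The variation inequalities of Le Merdy and Xu (2012) fix the generator and vary the time, whereas we vary the generator.

The closest quantitative result we know is due to Feischl (2022). For $K$ nested Galerkin approximations of an inf-sup stable problem, he bounds the quadratic variation by $O(K^{1-\delta})$ for some $\delta>0$. Our results treat normalized graph filters and identify the exact exponents.

## B Proofs of Theoretical Results

**Notations for proofs.** We write $\sigma(s)=1/(1+e^{-s})$ and use $\lesssim$ to hide constants. Auxiliary letters are local to each subsection.

### B.1 Proof of Lemma 3.1 and Lemma 3.2

Fix $i$. Unprimed matrices refer to $G_{i-1}$, primed ones to $G_i$, and $\Theta=\Theta_i$. Put

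$$S=(I-\Theta)^{1/2},\qquad W=SP'S=D^{-1/2}A'D^{-1/2},\qquad N=P-W .$$

The matrix $D^{1/2}(\Theta\pm N)D^{1/2}$ is the sum of $(e_u\pm e_v)(e_u\pm e_v)^\top$ over the removed edges. Hence $-\Theta\preceq N\preceq\Theta$. We repeatedly use the standard fact that $-\Omega\preceq M\preceq\Omega$ implies $|y^\top Mx|^2\le(x^\top\Omega x)(y^\top\Omega y)$.

**Near-monotonicity.** We have

$$x^\top p_\gamma(P')x=\max_h\Big(2x^\top h-\frac{h^\top(I-\gamma P')h}{1-|\gamma|}\Big).$$

The same formula holds for $P$, with maximizer $z$. Take $h=Sz$. Since $S(I-\gamma P')S=(I-\gamma P)-(\Theta-\gamma N)$ and $\Theta-\gamma N\succeq(1-|\gamma|)\Theta$, we get

$$x^\top(\delta_ip_\gamma)x\ge-2x^\top(I-S)z+z^\top\Theta z .$$

The diagonal matrices satisfy $0\le I-S\le\Theta$, so $2|x^\top(I-S)z|\le2x^\top\Theta x+\frac12z^\top\Theta z$. This proves Lemma 3.1.

**The control for $p_\gamma$.** Put $\Omega_i=\delta_ip_\gamma+4\Theta_i$ and $\omega_i^\gamma(x)=x^\top\Omega_ix$. Lemma 3.1 gives $-\Omega_i\preceq\delta_ip_\gamma\preceq\Omega_i$.

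We have $0\preceq p_\gamma(P_i)\preceq I$ and $\sum_i\Theta_i\preceq\ln(D_0D_K^{-1})\preceq(\Lambda-1)I$. Thus $\Omega_i\preceq5I$, and telescoping gives $\sum_i\Omega_i\preceq4\Lambda I$. This proves the first inequality of Lemma 3.2. Maximizing it over unit $y$ gives

$$\|(\delta_ip_\gamma)x\|^2\le5\,\omega_i^\gamma(x),\tag{3}$$

which sums to the last claim of that lemma.

**The control for $q_\gamma$.** For $|\gamma|\ge\frac12$, the function $q_\gamma-\frac{1+|\gamma|}{2\gamma}p_\gamma$ is constant, so we take $\tilde\omega^\gamma=\omega^\gamma$.

For $|\gamma|<\frac12$, take $\tilde\omega_i^\gamma(x)=\omega_i^{1/2}(|x|)$. Expand

$$q_\gamma(t)=\tfrac{1-\gamma}2+\tfrac{1-\gamma^2}{2}\sum_{\ell\ge1}\gamma^{\ell-1}t^\ell .$$

Let $R(M)=(I-M/2)^{-1}$. Entrywise, $0\le W\le P$ and $W\le P'$. The resolvent identity therefore gives

$$|\delta_iq_\gamma|\le[R(P)-R(W)]+[R(P')-R(W)]\le\tfrac12R(P)NR(P)+\tfrac12R(P')(P'-W)R(P') .$$

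Set $a_x=p_{1/2}(P)|x|=\frac12R(P)|x|$, and define $a'_x$ likewise from $P'$. Entrywise, $P'-W\le\Theta P'+P'\Theta$ and $P'a'_x\le2a'_x$. Hence

$$|y^\top(\delta_iq_\gamma)x|\le2a_y^\top Na_x+8\,a_y'^\top\Theta a'_x .$$

Lemma 3.1 gives $a_x^\top\Theta a_x\le2\tilde\omega^\gamma_i(x)$. Together with (3), this gives $a_x'^\top\Theta a'_x\le(\sqrt2+\sqrt5)^2\tilde\omega^\gamma_i(x)\le14\tilde\omega^\gamma_i(x)$. The claim follows with constant $2\cdot2+8\cdot14=116$. ∎

### B.2 Proof of Lemma 3.3

Put $t=\tanh(s/2)$, so that $q_{\tanh(v/2)}(t)=\sigma(s-v)$. Let $\alpha(u)=\arccos(\tanh u)$ and $h(u)=\cos(\ell\alpha(u))$. Under these substitutions, Poisson's formula for the unit disc becomes

$$t^\ell=\frac1\pi\int_0^\pi\frac{(1-t^2)\cos\ell\alpha}{1-2t\cos\alpha+t^2}\,d\alpha=\frac1\pi(\operatorname{sech}*h)(s).$$

**Removing two poles.** Define

$$g(s)=\Big(1-\frac{\cos ks}{\cosh(\pi k/2)}\Big)\operatorname{sech}s .$$

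Since $|h|\le1$ and $\int\operatorname{sech}=\pi$, we have $|t^\ell-\frac1\pi(g*h)(s)|\le2e^{-\pi k/2}$.

The function $g$ is holomorphic for $|\operatorname{Im}s|<3\pi/2$ and decays exponentially. Integrating $g(\zeta)/(1-e^{\zeta-s})$ around the strip $|\operatorname{Im}\zeta|\le\pi$ gives

$$g(s)=\int\sigma(s-v)\frac{g(v+i\pi)-g(v-i\pi)}{2\pi i}\,dv=-\frac2\pi\sinh\frac{\pi k}2\int\sigma(s-v)\frac{\sin kv}{\cosh v}\,dv .$$

Let

$$I_k(v)=\int\frac{\sin k(v-u)}{\cosh(v-u)}\,h(u)\,du,\qquad \kappa=-\frac2{\pi^2}\sinh\frac{\pi k}2\,I_k .$$

Differentiating and applying Fubini's theorem gives $\frac1\pi(g*h)'=\sigma'*\kappa$. We claim that, uniformly in $k$ and $\ell$,

$$|I_k(v)|\lesssim\min(m^{1/2},m^{-1/3}),\qquad\text{where }m=\ell e^{-|v|}.\tag{4}$$

The integral of this minimum over $v$ lies between 4 and 10. We normalize it to obtain $\rho_\ell$. Given (4), $\kappa$ is integrable, so $\frac1\pi g*h=a+\sigma*\kappa$ for a constant $a$. The lemma follows for $|t|<1$, and at $t=\pm1$ by continuity.

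**First bound in (4).** Since $h(-u)=(-1)^\ell h(u)$, assume $v\ge0$. From $\alpha(u)=2\arctan e^{-u}$ we get

$$|h(u)-1|\le\min(2,2\ell e^{-u})\le2m^{1/2}e^{|v-u|/2}.$$

The kernel of $I_k$ has integral zero, so we may replace $h$ by $h-1$. This gives $|I_k(v)|\lesssim m^{1/2}$.

**Second bound in (4).** We use van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2). If $\Phi$ is real and smooth with $|\Phi^{(d)}|\ge M$ on an interval, where $d\in\{2,3\}$, then on that interval

$$\Big|\int e^{i\Phi}\psi\Big|\lesssim M^{-1/d}\Big(\sup|\psi|+\int|\psi'|\Big).$$

Write $I_k$ as four integrals with phases $\pm ku\pm\ell\alpha(u)$ and amplitude $\operatorname{sech}(v-u)$. We have $\alpha''=\operatorname{sech}u\tanh u$ and $\alpha'''=\operatorname{sech}u\,(1-2\tanh^2u)$. Thus, on $[j-\frac12,j+\frac12]$ with $j\in\mathbb Z$, we have $|\alpha''|\gtrsim e^{-|j|}$ if $j\ne0$ and $|\alpha'''|\gtrsim1$ if $j=0$.

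Combine the lemma with the trivial bound, using $\min(1,M^{-1/2})\le M^{-1/3}$. The $j$th interval contributes

$$\lesssim e^{-|v-j|}(\ell e^{-|j|})^{-1/3}\le m^{-1/3}e^{-2|v-j|/3}.$$

Summing over $j$ proves (4). ∎

### B.3 Proof of Theorem 4.1

Define the control

$$\omega_i=\sum_{\ell\ge1}|w_\ell|\int\tilde\omega_i^{\tanh(v/2)}\rho_\ell(v)\,dv .$$

For unit $x,y$, put $m=\sqrt{\omega_i(x)\omega_i(y)}\le5$. Constant functions have $\delta_i=0$. The spectral theorem, Lemmas 3.2 and 3.3, and Cauchy–Schwarz give

$$|y^\top(\delta_if)x|\le4e^{-\pi k/2}+Ce^{\pi k/2}m\qquad\text{for all }k\ge0 .$$

Choose $e^{\pi k}=5/m$, or let $k\to\infty$ if $m=0$. This proves (1).

Maximizing (1) over unit $y$ gives $\|(\delta_if)x\|^4\lesssim\|x\|^2\omega_i(x)$, which sums to the first bound in (2). Summing (1) and applying Cauchy–Schwarz gives the second. ∎

### B.4 A family of hard removal sequences

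Let $\varphi:[0,\infty)\to\mathbb R$ be continuous and tend to zero at infinity. For $\mu>0$, define

$$\Psi(\mu,\xi)=\frac{\cosh\pi\xi}{\pi}\int_0^1\varphi(\mu u)\,u^{-1/2+i\xi}(1-u)^{-1/2-i\xi}\,du .$$

**Lemma B.1.** *Let $\mu>0$ and $\nu\ge2$ be real, and put $K=\lfloor\nu\rfloor$ and $\xi=\frac1{2\pi}\ln(2\nu-1)$. There are a removal sequence with $\Lambda\le2$, an integer $\tau$ and unit vectors $x,y$ such that $z_i=\varphi(\tau(I-P_i))x$ satisfies, for $1\le i\le K$,*
$$\|z_i-z_{i-1}\|\ge\frac{|\Psi(\mu,\xi)|}{20\sqrt\nu},\qquad|y^\top(z_i-z_{i-1})|\ge\frac{|\Psi(\mu,2\xi)|}{20\,\nu}.$$
*For $\varphi(u)=e^{-u}$, the same holds with $z_i=P_i^\tau x$.*

*Proof.* **Step 1: a Toeplitz operator.** This step is a classical Wiener–Hopf computation; see Rosenblum (1965) and Böttcher and Silbermann (2006).

Identify $\ell^2(\mathbb N_0)$ with the Hardy space of the disc, and write $T_g$ for the Toeplitz operator with symbol $g$. Let $T=T_\chi$, where $\chi$ is the indicator of the upper semicircle, so that $0\preceq T\preceq I$. For $a\in(-1,1)$, let $k_a=(1,a,a^2,\dots)$ be the reproducing kernel at $a$.

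The function $\psi(\zeta)=\frac12+\frac1{\pi i}\log\frac{1+\zeta}{1-\zeta}$ has real part $\chi$ on the circle. For $s>0$, put $g=\sqrt s\,(1+1/s)^{\psi/2}$. Both $g$ and $1/g$ are bounded and holomorphic, and $|g|^2=s+\chi$ on the circle. Hence $(s+T)^{-1}=T_{1/g}T_{1/\bar g}$. Since $T_{1/\bar g}k_a=k_a/\overline{g(a)}$,

$$\langle(s+T)^{-1}k_a,k_b\rangle=\frac{s^{h-1}(1+s)^{-h}}{1-ab},\qquad h=\frac12+\frac i{2\pi}\Big(\ln\frac{1+a}{1-a}-\ln\frac{1+b}{1-b}\Big).$$

Substituting $v=u/(1-u)$ and using Euler's beta integral gives, for $\operatorname{Re}s>0$,

$$\frac{\sin\pi h}{\pi}\int_0^1\frac{u^{h-1}(1-u)^{-h}}{s+u}\,du=s^{h-1}(1+s)^{-h}.\tag{5}$$

The functions $1/(s+u)$ with $s>0$ span a dense subspace of $C[0,1]$. Therefore

$$\langle\varphi(\mu T)k_a,k_b\rangle=\frac{\Psi(\mu,\operatorname{Im}h)}{1-ab}.\tag{6}$$

**Step 2: moving the boundary.** Take $a=1-1/\nu$, $x=\sqrt{1-a^2}\,k_a$ and $y=\sqrt{1-a^2}\,k_{-a}$. Let $T^{(j)}$ be the compression of $T$ to the coordinates $j,j+1,\dots$. Define $\zeta_j$ by applying $\varphi(\mu T^{(j)})$ to these coordinates of $x$ and padding with zeros.

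Because $T$ is Toeplitz, $\zeta_j$ is $a^j$ times the $j$-fold shift of $\zeta_0$. By (6) with $b=0$, coordinate $j$ of $\zeta_j-\zeta_{j+1}$ equals $a^j\sqrt{1-a^2}\,\Psi(\mu,\xi)$. By (6) with $b=-a$,

$$\langle\zeta_j-\zeta_{j+1},y\rangle=(-a^2)^j(1-a^2)\,\Psi(\mu,2\xi).$$

For $j\le K$ we have $a^j\ge\frac14$, and also $1-a^2\ge1/\nu$. So the two required bounds hold for the $\zeta_j$, with 16 in place of 20. Multiply $y$ by a unit scalar to make the displayed inner products real. It now suffices to reproduce these norms and inner products to arbitrary accuracy.

**Step 3: finite matrices.** Let $T_{[N]}$ be the leading $N\times N$ section of $T$, let $x_{[N]}$ be the corresponding truncation, and let $\Pi_j$ project onto the first $j$ coordinates. Then

$$\zeta_j=\lim_{N\to\infty}\ \lim_{Q\to\infty}\ \varphi(\mu T_{[N]}+Q\Pi_j)\,x_{[N]} .$$

For the inner limit, the Schur complement formula gives $(I+\mu T_{[N]}+Q\Pi_j)^{-1}\to0\oplus(I+\mu T_{[N-j]})^{-1}$. Moreover, $\varphi(u)$ is a continuous function of $1/(1+u)\in[0,1]$ that vanishes at zero. The outer limit follows from strong convergence of the sections.

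Fix large $N$ and $Q$, put $H_i=\mu T_{[N]}+Q\Pi_{K-i}$, and identify $\mathbb C^N$ with $\mathbb R^{2N}$. We obtain real symmetric matrices $H_0\succeq\dots\succeq H_K\succeq0$.

**Step 4: weighted graphs.** We use the standard realization of vectors as linear functions on Gaussian space. By diagonalizing $H_K$ and the differences $H_{i-1}-H_i$, write

$$H_i=\sum_{j\in S_i}2a_jv_jv_j^\top ,$$

with unit vectors $v_j$, weights $a_j>0$ and finite sets $S_0\supseteq\dots\supseteq S_K$.

On $L^2$ of the standard Gaussian measure on $\mathbb R^{2N}$, let $U_j$ be composition with the reflection $I-2v_jv_j^\top$. Put $\mathcal H_i=\sum_{j\in S_i}a_j(I-U_j)$. The isometry $J:x\mapsto\langle x,\cdot\rangle$ satisfies $\mathcal H_iJ=JH_i$.

Cut each axis into $2^m$ intervals of equal Gaussian measure. Let $E_m$ project onto the functions that are constant on the resulting boxes. Then $E_m\to I$ strongly, so

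$$\varphi(E_m\mathcal H_iE_m)E_mJx\to J\varphi(H_i)x .$$

In the basis of normalized box indicators, $E_mU_jE_m$ is symmetric and doubly stochastic. Thus $M_i=E_m\mathcal H_iE_m$ is the Laplacian of a weighted graph on the boxes, and its weights are nonincreasing in $i$.

Fix a large $m$. Round every weight down to a multiple of $1/R$, for a large integer $R$, and keep the name $M_i$. This preserves monotonicity and changes $\varphi(M_i)$ arbitrarily little.

**Step 5: unweighted graphs.** Order the boxes and replace each by a clique with self-loops, indexed by $\mathbb Z/(R\tau)\mathbb Z$. If boxes $\alpha<\alpha'$ have weight $k/R$ at time $i$, join each node $(\alpha,j)$ to $(\alpha',j+1),\dots,(\alpha',j+k)$.

For large $\tau$, these graphs are nested and have no parallel edges. Their degrees are $R\tau+O(1)$, so $\Lambda\le2$. The vectors that are constant on cliques form an invariant subspace of every $P_i$. In the basis of normalized clique indicators, $P_i$ acts there as

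$$I-M_i/\tau+O(\tau^{-2}).$$

On this subspace, $\varphi(\tau(I-P_i))\to\varphi(M_i)$ and $P_i^\tau\to e^{-M_i}$ as $\tau\to\infty$. Finally, normalize the images of $x$ and $y$, whose norms are arbitrarily close to one. ∎

### B.5 Proof of Theorem 4.2

**Parts 1 and 2.** Take $\varphi(u)=e^{-u}$. By (5), for $\operatorname{Re}s>0$,

$$\int_0^\infty e^{-s\mu}\,\Psi(\mu,\xi)\,d\mu=s^{-1/2+i\xi}(1+s)^{-1/2-i\xi}.$$

For $\xi\ge1/6$, choose $s=\xi^{-2}-i\xi^{-1}$. Then

$$|s^{i\xi}|=e^{\xi\arctan\xi}\ge e^{\pi\xi/2-1},\qquad|(1+s)^{-i\xi}|\ge e^{-1},\qquad|s|\lesssim1/\xi,\qquad|1+s|\lesssim1 .$$

The integral has modulus at most $\xi^2\sup_\mu|\Psi(\mu,\xi)|$. Hence some $\mu$ satisfies $|\Psi(\mu,\xi)|\gtrsim\xi^{-3/2}e^{\pi\xi/2}$.

Apply Lemma B.1 with $\nu=K$, so that $\xi\ge1/6$ and $e^{\pi\xi/2}\ge K^{1/4}$. Choosing $\mu$ for $\xi$ proves part 1, and choosing it for $2\xi$ proves part 2.

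**Part 3.** Split a large node set into two equal halves, and let $x=\pm n^{-1/2}$ according to the half. Take edge-disjoint graphs $R_1,\dots,R_K$, where $R_j$ is $4^j$-regular. Its edges lie across the halves for odd $j$ and within them for even $j$. Circulant graphs provide such a family.

Let $G_i$ consist of the self-loops and $R_1,\dots,R_J$, where $J=K-i$. Then $x$ is an eigenvector of $P_i$ with eigenvalue

$$\frac{\sum_{j=0}^J(-4)^j}{\sum_{j=0}^J4^j}=\frac35\cdot\frac{1-(-4)^{J+1}}{4^{J+1}-1}.$$

These values alternate in sign and have modulus at least $3/5$. Also $\Lambda=1+\ln\frac{4^{K+1}-1}3\le3K$. ∎

### B.6 Proof of Theorem 4.3

Put $\theta=2\pi/r<\pi$. Constants may depend on $\varphi$ and $r$.

**Sufficiency.** Suppose $\theta<\vartheta$. The function $g(s)=\varphi(e^s)-\varphi(0)/(1+e^s)$ is bounded and holomorphic on a strip wider than $|\operatorname{Im}s|\le\theta$. It decays exponentially on the real axis. The two-constants theorem, applied on translates of a fixed rectangle, gives exponential decay throughout $|\operatorname{Im}s|\le\theta$. Shifting contours shows that the Fourier transform $\hat g$ and its first two derivatives are $O(e^{-\theta|\xi|})$.

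Let $\chi_k$ be an even smooth cutoff, equal to one on $[-k,k]$ and zero outside $[-k-1,k+1]$, with derivatives bounded uniformly in $k\ge0$. Define $g_k$ and $\kappa_k$ by

$$\hat g_k=\chi_k\hat g,\qquad \hat\kappa_k(\xi)=\tfrac i\pi\sinh(\pi\xi)\,\hat g_k(\xi).$$

Then $\|g-g_k\|_\infty\lesssim e^{-\theta k}$. Two integrations by parts give $|\kappa_k(v)|\lesssim e^{(\pi-\theta)k}/(1+v^2)$. Since $\sigma'$ has Fourier transform $\pi\xi/\sinh\pi\xi$, the function $g_k-\sigma*\kappa_k$ is constant.

Now put $e^s=\tau(1-t)$. Then $1-\sigma(s-v)=p_\gamma(t)$ with $\gamma=\tau/(\tau+e^v)$, and $1/(1+e^s)$ is the case $v=0$. Let $\omega$ be the average of the controls $\omega^\gamma$ under an equal mixture of the Cauchy distribution in $v$ and the point mass at zero. As in B.3,

$$|y^\top(z_i-z_{i-1})|\lesssim\inf_{k\ge0}\Big(e^{-\theta k}+e^{(\pi-\theta)k}\sqrt{\omega_i(x)\omega_i(y)}\Big)\lesssim\big(\omega_i(x)\omega_i(y)\big)^{1/r}.$$

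Maximizing over $y$ and summing $r$th powers gives the first bound. Summing $(r/2)$th powers and applying Cauchy–Schwarz gives the second.

**Necessity.** Suppose either sum is uniformly bounded when $\Lambda\le2$. Lemma B.1 gives, respectively,

$$|\Psi(\mu,\xi)|\lesssim\nu^{1/2-1/r}\qquad\text{or}\qquad|\Psi(\mu,2\xi)|\lesssim\nu^{1-2/r},$$

where $2\nu-1=e^{2\pi\xi}$. In both cases, $|\Psi(\mu,\xi)|\lesssim e^{(\pi-\theta)\xi}$ for all $\xi\ge1$, uniformly in $\mu$.

The substitution $u=\sigma(s)$ gives

$$\Psi(\mu,\xi)=\frac{\cosh\pi\xi}\pi\int\Phi_\mu(s)e^{i\xi s}\,ds,\qquad\Phi_\mu(s)=\frac{\varphi(\mu\sigma(s))}{2\cosh(s/2)} .$$

The functions $\Phi_\mu$ are real and uniformly bounded in $L^1$. Hence $|\hat\Phi_\mu(\xi)|\lesssim e^{-\theta|\xi|}$ for all real $\xi$. By Fourier inversion, $\Phi_\mu$ extends holomorphically to $|\operatorname{Im}s|<\theta$. On each smaller strip it is bounded uniformly in $\mu$.

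Fix $\theta'<\theta$. Choose $\varepsilon\in(0,\frac12)$ so small that $s=\log\frac u{1-u}$ satisfies $|\operatorname{Im}s|\le(\theta+\theta')/2$ whenever $|\arg u|\le\theta'$ and $0<|u|\le\varepsilon$. The identity $\varphi(\mu u)=2\cosh(s/2)\Phi_\mu(s)$ extends $\varphi$ holomorphically to the sector of angle $\theta'$ and radius $\mu\varepsilon$. Between the radii $\mu\varepsilon/2$ and $\mu\varepsilon$, this extension is bounded independently of $\mu$.

The extensions for different $\mu$ agree by the identity theorem. So $\varphi$ is bounded and holomorphic on the whole sector. Thus $\vartheta\ge\theta$, which means $r\ge2\pi/\vartheta$. ∎

### B.7 Proof of Theorem 4.5

**Step 1: readouts that move.** Let $y_0,\dots,y_{K-1}$ satisfy $\sum_j\|y_{i_j}-y_{i_{j-1}}\|^4\le V^4$ along every increasing subsequence. We claim that

$$\Big(\sum_{j=0}^{K-1}\big(y_j^\top(\delta_{j+1}f)x\big)^2\Big)^{1/2}\lesssim\sqrt\Lambda\,\|x\|\,\big(\|y_0\|+V\ln2K\big).\tag{7}$$

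We use the dyadic decomposition of Rademacher and Menshov. Put $j_h=2^h\lfloor j/2^h\rfloor$. Then $y_j=y_0+\sum_h(y_{j_h}-y_{j_{h+1}})$, with $\lceil\log_2K\rceil$ levels $h$.

At a fixed level, the summand equals a constant vector $v_J$ on each of certain disjoint blocks $J$, and vanishes elsewhere. The $v_J$ are increments over disjoint intervals, so $\sum_J\|v_J\|^4\le V^4$. By (1) and two applications of Cauchy–Schwarz,

$$\sum_J\sum_{j\in J}\big(v_J^\top(\delta_{j+1}f)x\big)^2\lesssim\sqrt\Lambda\,\|x\|\sum_J\|v_J\|^2\Big(\sum_{j\in J}\omega_{j+1}(x)\Big)^{1/2}\lesssim\Lambda V^2\|x\|^2 .$$

The triangle inequality over the levels, together with (2) for $y_0$, proves (7).

**Step 2: the iterates.** Constants now depend on the parameters listed in the theorem. Let $\mathbf r_i=\nabla\mathcal L(\mathbf w_i,\hat Z_i)$, which is zero after training.

After a Newton step, Taylor's theorem gives $\mathbf r_i-\mathbf r_{i-1}=\hat Z_i^\top v$. Here $v$ is supported on the training nodes and $|v_j|\le\frac{\gamma_2}2(e_j^\top\hat Z_i\mathbf u_i)^2$. Thus $\|\mathbf r_i-\mathbf r_{i-1}\|\le c_2\beta_i/2$, and the retraining rule gives $\|\mathbf r_i\|\le c_2B/2$. It follows that

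$$\lambda n_t\|\mathbf w_i\|\le c_1c_2n_t+\|\mathbf b\|+\|\mathbf r_i\|\lesssim n_t .$$

Fix a coordinate $p\le F$, and let $\Gamma(\mathbf w,Z)$ be the gradient in $Z$ of $e_p^\top\nabla\mathcal L(\mathbf w,Z)$. For a training row $z$, the corresponding row of $\Gamma$ is $l'(z^\top\mathbf w)e_p+l''(z^\top\mathbf w)z_p\mathbf w$, with labels suppressed. All other rows are zero. On the convex set where $\mathbf w$ and the training rows are bounded as above,

$$\|\Gamma\|_F\lesssim\sqrt{n_t},\qquad\|\Gamma(\mathbf w,Z)-\Gamma(\mathbf w',Z')\|_F\lesssim\|Z-Z'\|_F+\sqrt{n_t}\,\|\mathbf w-\mathbf w'\| .\tag{8}$$

Strong convexity and the first bound in (8) give

$$\lambda n_t\|\mathbf w_i-\mathbf w_j\|\le\|\mathbf r_i-\nabla\mathcal L(\mathbf w_j,\hat Z_i)\|\lesssim B+\sqrt{n_t}\,\|\hat Z_i-\hat Z_j\|_F .$$

Put $\Gamma_i=\Gamma(\mathbf w_i,\hat Z_i)$. Assumption 4.4 now yields

$$\|\Gamma_i-\Gamma_j\|_F\lesssim\|Z_i-Z_j\|_F+\sqrt{n_t}\,K^{-1/4}.$$

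By Theorem 4.1 applied to subsequences, the $\Gamma_i$ satisfy the hypothesis of Step 1 with $V\lesssim\Lambda^{1/4}\sqrt{n_t}$.

**Step 3: summing the charges.** Expand in $Z$ using (8), and then replace $\hat Z$ by $Z$ using Assumption 4.4. This gives

$$|e_p^\top\Delta_i|\lesssim|\langle\Gamma_{i-1},Z_i-Z_{i-1}\rangle|+\|Z_i-Z_{i-1}\|_F^2+\sqrt{n_t/K}\,\|X\|_F .$$

Square and sum over $i$ and $p$. Apply (7) to the first term and (2) to the second. Since $\|X\|_F^2\le n_t$,

$$\sum_i\|\Delta_i\|^2\lesssim\Lambda^{3/2}\ln^2(2K)\,n_t\|X\|_F^2 .$$

Finally, $\|\hat Z_i\|\le2\|X\|_F$ and $\|\mathbf u_i\|\le\|\Delta_i\|/(\lambda n_t)$. Hence $\beta_i\lesssim\|X\|_F^2\|\Delta_i\|^2/n_t^2$, and the theorem follows. ∎
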